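\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\reg}{\mathsf{Reg}}
\newcommand{\KM}{\pi^{\mathrm{KM}}}
\newcommand{\SAA}{\pi^{\mathrm{SAA}}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}

\title{What is the Price of Censoring?\\ A Sharp Analysis for the Repeated Newsvendor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the repeated newsvendor problem in which the demand distribution is unknown and each order censors the demand of its period. We analyze the myopic policy that orders the critical quantile of the Kaplan--Meier estimate, with no added exploration and no tuning. For every demand distribution on $[0,1]$ and every horizon $T$, its cumulative regret equals that of sample average approximation with \emph{fully observed} demand, up to an \emph{additive} term that is polylogarithmic in that regret. We give an explicit formula for both regrets to this accuracy. Earlier comparisons between censored and uncensored learning match growth rates over classes of distributions; ours matches the regret itself, one distribution at a time. As a consequence, the minimax regret under censoring at critical fractile $q$ is $\kappa\sqrt{q(1-q)T}$, with $\kappa\approx0.265$, up to an additive polylogarithmic term, and the Kaplan--Meier policy attains it. Observing every lost sale would improve this value by at most a polylogarithmic amount.
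\end{abstract}

\section{Introduction}

A retailer who runs out of stock does not learn how much more it could have sold. Its records contain sales, and these reveal demand only up to the inventory that was on the shelf. A basic question in data-driven inventory management is how much this censoring costs, compared with a retailer who sees all demand.

\citet{kumar2026} study this question for a single decision and a fixed history of inventory levels. They compute the exact worst-case regret of the policy based on the Kaplan--Meier (KM) estimator and compare it with sample average approximation (SAA) on uncensored data. The outcome depends heavily on the history. Sales collected at one moderate inventory level leave a gap that more data cannot close, while a few observations at a high level remove much of it.

For a firm that orders repeatedly, the history is produced by its own decisions. The cost of censoring then has two sources: decisions are based on poorer data, and better data can be obtained only by stocking more. The online learning literature has shown that suitably designed policies recover the full-information \emph{rate} of regret, namely $\sqrt T$ in general and $\log T$ when demand has a positive density. Equal rates do not say what censoring costs. They are compatible with censoring multiplying the regret by ten, and with censoring being free. They also say nothing about the simplest thing a firm could do, which is to recompute the KM order every period.

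We show that, under this simple policy, censoring is free up to a polylogarithmic additive term, whatever the demand distribution.

\subsection{Main Contributions}

\noindent\textbf{The regret of Kaplan--Meier on every distribution.}
Let $q$ be the critical fractile, $\sigma^2=q(1-q)$, and $\Phi$ the standard normal CDF. Theorem~\ref{thm:main} shows that the cumulative regrets of KM on censored sales and of SAA on uncensored demand both equal
\begin{equation}\label{eq:Psi}
\Psi_T(F)=\int_0^1\!\!\int_0^T |F(x)-q|\;\Phi\!\left(-\frac{|F(x)-q|\sqrt t}{\sigma}\right)dt\,dx,
\end{equation}
up to an error of at most $C\log^p(2+\Psi_T(F))$. Here $p$ is an absolute constant and $C$ depends only on $q$. The demand distribution $F$ may be continuous, discrete or neither, and may depend on $T$.
\begin{quote}
\emph{For the purpose of ordering, the sales that the Kaplan--Meier policy generates by itself are worth essentially as much as the full demand record.}
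\end{quote}

\noindent\textbf{The minimax regret under censoring.}
Theorem~\ref{thm:minimax} determines the minimax regret of the repeated censored newsvendor up to an additive polylogarithmic term. The lower bound applies even to policies that observe all demand and know the horizon, while KM attains the upper bound with neither advantage. Thus no exploration scheme, and no technology for recording lost sales, can improve on the worst-case regret of KM by more than this term. Table~\ref{tab:summary} lists further consequences.

\begin{table}[htbp]
\centering\small
\begin{tabular}{lll}
\hline
Demand & Earlier rate, other policies & Myopic KM (this paper)\\
\hline
Worst case & $\Theta(\sqrt T)$ & $\kappa\sigma\sqrt T+O(\log^pT)$\\
Density $\gamma>0$ at the optimum $x^*$ & $\Theta(\log T)$ & $(1+o(1))\,\sigma^2\log T/(2\gamma)$\\
$|F(x)-q|\sim\gamma|x-x^*|^{\beta+1}$, $\beta>0$ & $O(\sqrt T)$ & $(1+o(1))\,C_{\beta,\gamma}T^{\beta/(2\beta+2)}$\\
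Any $F$ & $O(\sqrt T)$ & $\Psi_T(F)+O(\log^p(2+\Psi_T(F)))$\\
\hline
\end{tabular}
\caption{Cumulative regret with censored demand. The earlier rates are from \citet{huh2009} and \citet{besbes2013}; the logarithmic one assumes a density bounded away from zero. Every entry in the last column also describes SAA with uncensored demand.}
\label{tab:summary}
\end{table}

\noindent\textbf{A second-order analysis under endogenous censoring.}
Even a tight concentration bound for the KM estimator would leave a gap of order $T^{1/4}$ between the two policies. Removing it requires showing that the estimation errors cancel, although those same errors determine which data are collected. We obtain this cancellation by combining a martingale indexed by the \emph{inventory level} with a smoothing argument in \emph{time}. Our bounds hold for every $T$, but we have not optimized $p$ or $C$, and they should not be read as numerical guarantees for short horizons.

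\subsection{Related Literature}

Nonparametric learning in the repeated censored newsvendor goes back to stochastic approximation schemes such as that of \citet{burnetas2000}. \citet{huh2009} obtain $O(\sqrt T)$ regret by online gradient descent, and $O(\log T)$ under a density condition. \citet{besbes2013} compare feedback structures directly. They show that regret grows logarithmically for continuous demand with or without censoring, and that for well-separated discrete demand a stockout indicator restores bounded regret. \citet{lugosi2024} match the full-information rate up to logarithmic factors for arbitrary demand sequences, and \citet{han2026} do so for multi-period lost-sales control. All these comparisons hold up to multiplicative factors and over classes of instances. Ours is additive and holds for each instance. In a parametric Bayesian model, \citet{besbes2022} find that the cost of ordering myopically is small.

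The policy we analyze is the KM-myopic policy of \citet{huh2011}, up to the convention used when the estimate does not reach the critical fractile. They prove almost-sure convergence for discrete demand and report numerical evidence of convergence for general demand. Optimistic modifications of the KM estimator are analyzed by \citet{ganchev2010} for dark pools and by \citet{lyu2024} for systems with lead times. The offline censored problem is studied by \citet{ban2020}, \citet{fan2022}, \citet{hssaine2024} and \citet{kumar2026}. We take from the last paper the observation model, the form of the KM rule, and the uncensored benchmark. Its exact reduction concerns inventory levels fixed in advance, whereas ours depend on the data.

With uncensored data, SAA is well understood. \citet{besbes2023big} compute its exact worst-case relative regret, \citet{lin2022} relate its additive regret to the flatness of $F$, and \citet{chen2024} identify the full range of achievable rates. Our result transfers their bounds on expected additive regret, summed over time and for bounded demand, to the censored problem.

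Our proofs use several classical tools: the martingale representation of the product-limit estimator \citep[see][]{gill1983}, Lindeberg-style telescoping, and ballot estimates for random walks \citep[see][]{addario2008}. The two-point lower bound and the constant $\kappa$ are familiar from the symmetric two-armed bandit \citep{vogel1960,kobzar2022}. The new part of Theorem~\ref{thm:minimax} is that censored sales suffice to attain this bound.

\section{Model}\label{sec:model}

\paragraph{Notation.} We write $y_+=\max\{y,0\}$ and $F^{-1}(u)=\inf\{x\in[0,1]:F(x)\ge u\}$. The letter $C$ denotes constants that depend only on $q$, and $p$ denotes absolute constants. Both may change from line to line.

Demands $D_1,D_2,\ldots$ are independent draws from an unknown distribution $F$ on $[0,1]$. In period $t$ the decision-maker orders $a_t\in[0,1]$, and unsold units perish. We scale the unit underage and overage costs to be $q\in(0,1)$ and $1-q$. The expected cost of an order $a$ is
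\[
c(a,F)=\E_{D\sim F}\big[q(D-a)_++(1-q)(a-D)_+\big].
\]
A \emph{censored policy} chooses $a_t$, possibly at random, from its past orders and the observations $(\min\{D_i,a_i\},\one\{D_i\le a_i\})$, $i<t$. A \emph{full-information policy} may use $D_1,\ldots,D_{t-1}$. The regret of a policy $\pi$ is
\[
\reg_T(\pi,F)=\sum_{t=1}^T\E[c(a_t,F)]-T\min_{a\in[0,1]}c(a,F).
\]
We compare two policies. Both start with $a_1=1$.

\medskip
\noindent\textbf{Sample Average Approximation (SAA).} The full-information policy $\SAA$ sets $a_{t+1}$ equal to the lower $q$-quantile of the empirical distribution of $D_1,\ldots,D_t$.

\medskip
\noindent\textbf{The Kaplan--Meier Policy (KM).} Sort the first $t$ sales as $S_{(1)}\le\cdots\le S_{(t)}$, with uncensored observations first at a tie. Let $\zeta_i=1$ if $S_{(i)}$ is uncensored and $\zeta_i=0$ otherwise. The estimator of \citet{kaplan1958} is
\[
\hat F_t(x)=1-\prod_{i:\,S_{(i)}\le x,\ \zeta_i=1}\frac{t-i}{t-i+1}\quad(x<1),\qquad \hat F_t(1)=1.
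\]
The censored policy $\KM$ orders $a_{t+1}=\inf\{x\in[0,1]:\hat F_t(x)\ge q\}$.

\medskip
The stockout indicator is not essential when orders are divisible. Stocking $\min\{1,a_t+2^{-t}\}$ in place of $a_t$ reveals it from sales alone, and changes the total cost by at most $1$.

\section{A Characterization of Regret for Every Distribution}\label{sec:results}

In this section we state our main result and derive its consequences. The tools behind it are presented in Section~\ref{sec:analysis}, and all proofs are in the appendix.

\subsection{Main Result}

We start from a standard representation of regret through the distribution of the orders \citep[see][Lemma~1 of the latter]{lin2022,kumar2026}.

\begin{lemma}\label{lem:integral}
For every policy $\pi$ and distribution $F$,
\[
\reg_T(\pi,F)=\int_0^1|F(x)-q|\sum_{t=1}^T\big|\Prob(a_t>x)-\one\{F(x)<q\}\big|\,dx.
\]
\end{lemma}

Each level $x$ thus poses a binary question, whether to stock that unit, and a wrong answer costs $\delta=|F(x)-q|$. With $t$ uncensored observations, SAA answers wrongly with probability about $\Phi(-\delta\sqrt t/\sigma)$. This suggests defining
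\[
\rho_T(\delta)=\delta\int_0^T\Phi(-\delta\sqrt t/\sigma)\,dt=\sigma\sqrt T\,\psi\big(\delta\sqrt T/\sigma\big),
\qquad \psi(y)=y\int_0^1\Phi(-y\sqrt s)\,ds,
\]
so that \eqref{eq:Psi} reads $\Psi_T(F)=\int_0^1\rho_T(|F(x)-q|)\,dx$.

\begin{theorem}\label{thm:main}
There are an absolute constant $p$ and a constant $C$ depending only on $q$ such that, for $\pi\in\{\KM,\SAA\}$, every distribution $F$ on $[0,1]$ and every $T\ge1$,
\begin{equation}\label{eq:main}
\big|\reg_T(\pi,F)-\Psi_T(F)\big|\le C\log^p\big(2+\Psi_T(F)\big).
\end{equation}
More precisely, for every $x\in[0,1)$, with $\delta=|F(x)-q|$,
\begin{equation}\label{eq:level}
\delta\sum_{t=0}^{T-1}\left|\Prob(a_{t+1}>x)-\Phi\!\left(\frac{(q-F(x))\sqrt t}{\sigma}\right)\right|\le C\log^p\big(2+\rho_T(\delta)\big).
\end{equation}
\end{theorem}

For SAA this is a routine normal approximation. The content of the theorem is that KM obeys the same formula. Since \eqref{eq:main} gives $\Psi_T(F)\le2\reg_T(\SAA,F)+C$, it follows that
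\[
\big|\reg_T(\KM,F)-\reg_T(\SAA,F)\big|\le C\log^p\big(2+\reg_T(\SAA,F)\big).
\]
When the full-information regret is of order $\sqrt T$, censoring costs at most a power of $\log T$. When it is of order $\log T$, censoring costs at most a power of $\log\log T$. By \eqref{eq:level}, the agreement holds at each level separately, with absolute errors summed over periods.

\subsection{Minimax Regret and Sharp Constants}

Let $\mathsf V_T^{\rm cens}$ and $\mathsf V_T^{\rm full}$ denote $\inf_\pi\sup_F\reg_T(\pi,F)$ over censored and full-information policies, respectively. Define
\[
\kappa=\max_{y>0}\psi(y)=\max_{y>0}\left\{y\Phi(-y)+\frac{\Phi(y)-1/2}{y}-\Phi'(y)\right\}\approx0.265.
\]

\begin{theorem}\label{thm:minimax}
For every $T\ge1$,
\[
\kappa\sigma\sqrt T-C\le\mathsf V_T^{\rm full}\le\mathsf V_T^{\rm cens}\le\sup_F\reg_T(\KM,F)\le\kappa\sigma\sqrt T+C\log^p(2+T).
\]
\end{theorem}

The same policy adapts to easier distributions without being told anything about them.

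\begin{corollary}\label{cor:rates}
Fix $F$ and let $T\to\infty$.
\begin{enumerate}
\item The regret of $\KM$ stays bounded if and only if $\int_{\{F\ne q\}}|F(x)-q|^{-1}dx<\infty$.
\item Suppose $|F(x)-q|\sim\gamma|x-x^*|^{\beta+1}$ as $x\to x^*\in(0,1)$, with $\gamma>0$ and $\beta\ge0$. If $\beta=0$, then $\reg_T(\KM,F)\sim\frac{\sigma^2}{2\gamma}\log T$. If $\beta>0$, then
\[
\reg_T(\KM,F)\sim C_{\beta,\gamma}T^{\beta/(2\beta+2)},\qquad
C_{\beta,\gamma}=2\sigma\Big(\frac\sigma\gamma\Big)^{1/(\beta+1)}\int_0^\infty\psi(v^{\beta+1})\,dv.
\]
\end{enumerate}
\end{corollary}

These exponents are the cumulative versions of those that \citet{chen2024} show to be optimal with uncensored data.

\section{Analysis of the Kaplan--Meier Policy}\label{sec:analysis}

We prove Theorem~\ref{thm:main} in three stages. We first write the error due to censoring as a martingale in the inventory level. We then show that myopic orders collect enough data wherever data matter. Finally, we show that the remaining error cancels in expectation.

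\subsection{A Martingale in the Inventory Level}

It is convenient to work on the quantile scale. Write $D_i=F^{-1}(U_i)$, with $U_1,U_2,\ldots$ independent and uniform on $(0,1)$. Let $A_i=F(a_i)$, where $a_i$ is the order of $\KM$. We call $U_i$ \emph{observed} if $U_i\le A_i$, and \emph{censored} otherwise. For $s\ge1$ and $u\in[0,1]$, define
\begin{align*}
Y_s(u)&=\#\{i\le s:U_i\ge u,\ A_i\ge u\},& B_s(u)&=\#\{i\le s:A_i<u\},\\
\hat N_s(u)&=s\prod_{i\le s:\ U_i\le\min\{u,A_i\}}\Big(1-\frac1{Y_s(U_i)}\Big),& N_s(u)&=\#\{i\le s:U_i>u\},\\
W_s(u)&=\hat N_s(u)-(1-q)s,& R_s(u)&=N_s(u)-(1-q)s.
\end{align*}
The number at risk $Y_s(u)$ measures the data available at level $u$. It is nondecreasing in $s$, and nonincreasing and left-continuous in $u$. For fixed $u$, the process $R_s(u)$ is a random walk in $s$ with drift $q-u$, and $W_s(u)$ is its reconstruction from censored data. Let $Q_{s+1}=\inf\{u:W_s(u)\le0\}$, with value $1$ if the set is empty. We use two filtrations:
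\[
\cF_s=\sigma(U_1,\ldots,U_s),\qquad \cG_u=\sigma\big(\one\{U_i\le v\}:v\le u,\ i\ge1\big).
\]

\begin{lemma}\label{lem:scale}
For $x<1$ and $s\ge1$, KM orders more than $x$ in period $s+1$ if and only if $W_s(F(x))>0$, and SAA does so if and only if $R_s(F(x))>0$. Moreover, $A_{s+1}\ge Q_{s+1}$, and every $A_s$ is a stopping time for $(\cG_u)$.
\end{lemma}

The last property says that whether the policy ever stocks up to a level depends only on the demands below that level, in all periods. Although censoring is adaptive in time, it is non-anticipating in the inventory level. This allows us to use the classical martingale representation of the estimator.

Put $\bar u=(1+q)/2$. On $[0,\bar u]$, the processes $\mu_i(u)=\one\{U_i>u\}/(1-u)$ are orthogonal $(\cG_u)$-martingales of bounded variation, with $d\langle\mu_i\rangle=\one\{U_i\ge u\}(1-u)^{-3}du$. When $Y_s(u)>0$, define the KM weight and the error integrand
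\[
\omega_s(u)=\hat N_s(u^-)/Y_s(u),\qquad H_{s,i}(u)=\omega_s(u)\one\{A_i\ge u\}-1\quad(i\le s).
\]
Set $H_{s,i}(u)=0$ when $Y_s(u)=0$.

\begin{lemma}\label{lem:martingale}
The processes $H_{s,i}$ are $(\cG_u)$-predictable. If $z\le\bar u$ and $Y_s(z)>0$, then
\begin{equation}\label{eq:representation}
W_s(z)-R_s(z)=(1-z)\sum_{i\le s}\int_0^zH_{s,i}\,d\mu_i.
\end{equation}
At every level $u$ with $Y_s(u)>0$, omitting the argument $u$,
\begin{equation}\label{eq:weights}
1\le\omega_s\le1+\frac{B_s}{Y_s},\quad
|\omega_{s+1}-\omega_s|\le\frac{s}{Y_s^2},\quad
|H_{s,i}|\le\frac s{Y_s},\quad
\sum_{i\le s}H_{s,i}^2\one\{U_i\ge u\}\le\frac{sB_s}{Y_s}.
\end{equation}
\end{lemma}

\subsection{On the Exploration Generated by Myopic Orders}

From now on $t\ge t_0$ and $L=L_t=K\log t$, where $K$ and then $t_0$ are large constants depending only on $q$. In particular, $L$ exceeds every constant that appears below, $L^{30}\le\sqrt t$, and $L_t^{15}/\sqrt t$ is decreasing in $t$.

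\begin{proposition}\label{prop:coverage}
With probability at least $1-t^{-10}$, for all $s\le t$ and $u\in[0,\bar u]$,
\begin{equation}\label{eq:coverage}
R_s(u)\ge L^{12}s^{1/3}\quad\Longrightarrow\quad W_s(u)>0\ \text{ and }\ Y_s(u)\ge\frac{\min\{s,R_s(u)^2\}}{L^8}.
\end{equation}
On the same event,
\begin{equation}\label{eq:below}
u\le q-2L^{12}/\sqrt s\quad\Longrightarrow\quad W_s(u)>0\ \text{ and }\ Y_s(u)\ge s/L^8,
\end{equation}
and $B_t(u)\le4L^{24}/(q-u)^2$ for all $u<q$.
\end{proposition}

The intuition is that a random walk with little drift needs about $w^2$ steps to climb to height $w$. By the time the uncensored data favor a level by a margin $w$, KM has therefore stocked up to it about $w^2$ times. The obstacle is that a single demand at a rarely visited level receives a large weight, which can hold the order down. The proof shows that such demands lose their weight faster than new ones appear.

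\subsection{Cancellation of the Censoring Error}

We say that a level $z$ is \emph{contested} at time $t\ge t_0$ if $|z-q|\le L_t^{15}/\sqrt t$. For $t_0$ large, contested levels lie in $[q/2,\bar u)$. The next result is the core of the paper.

\begin{proposition}\label{prop:contested}
Let $t_0\le n\le n'\le2n$, and suppose $z$ is contested at time $n'$. Then
\[
\sum_{t=n}^{n'}\big|\Prob(W_t(z)>0)-\Prob(R_t(z)>0)\big|\le C\sqrt n\,\log^pn.
\]
\end{proposition}

At a contested level, the walk $R_t$ fluctuates on the scale $t^{1/2}$ and the error $W_t-R_t$ is typically of order $t^{1/4}$. The two policies may then disagree with probability about $t^{-1/4}$. The proposition says that disagreements in the two directions balance to nearly order $t^{-1/2}$, which is the effect of changing a single observation.

To prove it, we replace the error by its value $1,2,4,\ldots$ periods earlier. After each replacement, the demands of the remaining periods smooth the ordering decision, and the first-order effect of the replacement vanishes by the martingale property. The second-order effect is larger when $Y_t(z)$ is small. By Proposition~\ref{prop:coverage}, this requires the walk to have stayed low throughout its past, and a ballot estimate shows that this event is just rare enough to compensate.

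It remains to treat the times at which a level is no longer contested.

\begin{proposition}\label{prop:settled}
For every $z\in[0,1]$ with $z\ne q$,
\[
\sum_{t\ge t_0:\ z\text{ not contested at }t}\big|\Prob(W_t(z)>0)-\one\{z<q\}\big|\le\frac{C}{|z-q|}.
\]
\end{proposition}

\section{Conclusion}

We have shown that the myopic Kaplan--Meier policy has the regret of full-information SAA on every bounded demand distribution, up to an additive polylogarithmic term, and is minimax optimal to the same accuracy. The large losses from censoring that arise with a fixed inventory history therefore disappear when orders are allowed to follow the estimate. We do not know the smallest possible exponent $p$, or whether some censored policy stays within a constant of SAA on all distributions. Another question is whether the result survives inventory carry-over or lead times, where the stock available at a level no longer depends only on the demands below it.

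\newpage
\appendix

\section{Proofs of Results in Section~\ref{sec:results}}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:integral}}]
We have $c(a,F)=c(0,F)+\int_0^a(F(x)-q)\,dx$. Since $F$ is nondecreasing,
\[
c(a,F)-\min_{a'}c(a',F)=\int_0^1|F(x)-q|\,\big|\one\{a>x\}-\one\{F(x)<q\}\big|\,dx.
\]
Take expectations at $a=a_t$ and sum over $t$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Fix $x<1$ and put $z=F(x)$. We may assume $\delta=|z-q|>0$. By Lemma~\ref{lem:scale}, $\Prob(a_{t+1}>x)$ equals $\Prob(W_t(z)>0)$ for KM and $\Prob(R_t(z)>0)$ for SAA.

Times $t<t_0$ contribute at most $C$ to the left side of \eqref{eq:level}. At uncontested times, both $\Prob(R_t(z)>0)$ and the Gaussian term are within $t^{-10}$ of $\one\{z<q\}$, by Hoeffding's inequality and the Gaussian tail bound. With Proposition~\ref{prop:settled}, these times also contribute at most $C$ for either policy.

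At contested times, the Berry--Esseen theorem and $|z(1-z)-\sigma^2|\le\delta$ give
\[
\big|\Prob(R_t(z)>0)-\Phi((q-z)\sqrt t/\sigma)\big|\le C(t^{-1/2}+\delta)\le CL_t^{15}t^{-1/2}.
\]
These times, if there are any, form an interval $[t_0,t_z]$. From $t_z\le L_{t_z}^{30}\delta^{-2}$ we get first $t_z\le\delta^{-4}$ and then $t_z\le C\delta^{-2}\log^{30}(2+1/\delta)$. Apply Proposition~\ref{prop:contested} on dyadic blocks. With $n=\min\{T,t_z\}$, the left side of \eqref{eq:level} is at most
\[
C+C\delta\sqrt n\log^p(2+n).
\]
If $T\ge\delta^{-2}$, this is at most $C\log^p(2+1/\delta)$. If $T<\delta^{-2}$ and $\delta T\ge T^{1/4}$, it is at most $C\log^p(2+\delta T)$. If $\delta T<T^{1/4}$, then $\delta\sqrt n\le T^{-1/4}$ and it is at most $C$. Since $\rho_T(\delta)\ge\Phi(-1/\sigma)\min\{\delta T,1/\delta\}$, this proves \eqref{eq:level}.

By monotonicity, $\delta\sum_{t=0}^{T-1}\Phi(-\delta\sqrt t/\sigma)$ is within $1$ of $\rho_T(\delta)$. Integrate \eqref{eq:level} over $x$ and use Lemma~\ref{lem:integral}. Jensen's inequality for the concave function $y\mapsto\log^p(e^p+y)$ then gives \eqref{eq:main}.
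\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:minimax}}]
The last inequality follows from \eqref{eq:main} and $\Psi_T(F)\le\kappa\sigma\sqrt T$. The two middle ones hold by definition.

For the first, we may assume that $T$ is large. Let $y^*$ maximize $\psi$ and put $\delta=y^*\sigma/\sqrt T$. Let $F_\pm$ place mass $q\pm\delta$ at $0$ and the rest at $1$. An order $a$ has regret $\delta a$ under $F_+$ and $\delta(1-a)$ under $F_-$. Let $X_t$ count the zeros among the first $t\ge1$ demands. The likelihood ratio is monotone in $X_t$, so the Neyman--Pearson lemma and the Berry--Esseen theorem give, for any full-information policy,
\begin{align*}
\E_+[a_{t+1}]+\E_-[1-a_{t+1}]&\ge\min_k\big\{\Prob_+(X_t<k)+\Prob_-(X_t\ge k)\big\}\\
&\ge\min_{v\in\mathbb R}\big\{\Phi(v-\theta_t)+\Phi(-v-\theta_t)\big\}-C(t^{-1/2}+\delta),
\end{align*}
where $\theta_t=\delta\sqrt t/\sigma$. The last minimum is attained at $v=0$. For $t=0$ the left side equals $1=2\Phi(0)$. Hence the average of the regrets under $F_+$ and $F_-$ is at least
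\[
\delta\sum_{t=0}^{T-1}\Phi(-\theta_t)-C\delta(\sqrt T+\delta T)\ge\rho_T(\delta)-C=\kappa\sigma\sqrt T-C.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:rates}}]
By \eqref{eq:main} it suffices to prove the claims for $\Psi_T(F)$. The function $y\psi(y)=\int_0^{y^2}\Phi(-\sqrt s)\,ds$ increases to $1/2$. Thus $\psi(y)\le\min\{y,1/y\}$, and $\rho_T(\delta)$ increases to $\sigma^2/(2\delta)$ for $\delta>0$. Part 1 follows by monotone convergence.

In part 2, the complement of any fixed neighborhood of $x^*$ contributes $O(1)$. For $\beta>0$, substitute $x-x^*=v(\sigma/(\gamma\sqrt T))^{1/(\beta+1)}$ and apply dominated convergence. For $\beta=0$, fix $\varepsilon>0$. The region $|x-x^*|\le1/(\varepsilon\sqrt T)$ contributes $O(1)$. On the region $1/(\varepsilon\sqrt T)\le|x-x^*|\le\varepsilon$, the integrand is $\sigma^2/(2\gamma|x-x^*|)$ up to a factor that tends to one uniformly as $\varepsilon\to0$. Integrating gives the claim.
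\end{proof}

\section{Proofs of Results in Section~\ref{sec:analysis}}

\subsection{The Martingale Representation}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:scale}}]
We use that $D_i\le x$ if and only if $U_i\le F(x)$. This gives the claim for SAA, and shows that period $i$ is uncensored exactly when $U_i$ is observed. Break ties among uncensored sales according to the $U_i$, which does not change $\hat F_s$. An uncensored period $i$ precedes a censored period $j$ in the sorted list exactly when $D_i\le a_j$, that is, when $U_i\le A_j$. So the number of observations at or after $i$ in the list is $Y_s(U_i)$. Therefore $s(1-\hat F_s(x))=\hat N_s(F(x))$ for $x<1$, which gives the claim for KM.

It follows that $a_{s+1}=F^{-1}(Q_{s+1})$ if $Q_{s+1}<1$, and $a_{s+1}=1$ otherwise. In both cases $A_{s+1}=F(F^{-1}(Q_{s+1}))\ge Q_{s+1}$.

The constant $A_1=1$ is a stopping time. If $A_1,\ldots,A_s$ are stopping times, then $Y_s$ and $\hat N_s$ are $(\cG_u)$-adapted. Hence $\{Q_{s+1}\le u\}=\{W_s(u)\le0\}\in\cG_u$ for $u<1$. Thus $Q_{s+1}$ is a stopping time. So is $A_{s+1}$, being a function of $Q_{s+1}$ that is at least $Q_{s+1}$.
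\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:martingale}}]
The processes $\one\{A_i\ge u\}$, $Y_s(u)$ and $\hat N_s(u^-)$ are adapted and left-continuous, so $H_{s,i}$ is predictable. While $Y_s>0$, the process $\hat N_s(u)/(1-u)$ jumps by $-\omega_s(u)/(1-u)$ at each observed $U_i$. Between jumps its derivative is $\omega_s(u)Y_s(u)/(1-u)^2$. Its differential is therefore $\sum_{i\le s}\omega_s\one\{A_i\ge u\}\,d\mu_i$. Subtracting $N_s(u)/(1-u)=\sum_{i\le s}\mu_i(u)$ gives \eqref{eq:representation}.

Fix $u$ and write $Y=Y_s(u)$. Sort the values $\min\{U_i,A_i\}$, $i\le s$, with observed ones first at a tie, and assign them the ranks $s,s-1,\ldots,1$. Those below $u$ have ranks $Y+1,\ldots,s$. Let $\mathcal K$ be the set of ranks of the censored ones among them, so $|\mathcal K|\le B_s(u)$. Since $\prod_{k=Y+1}^s(k-1)/k=Y/s$,
\[
\omega_s(u)=\prod_{k\in\mathcal K}\frac k{k-1}\in\Big[1,\ \frac{Y+B_s(u)}{Y}\Big].
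\]
This is the usual redistribution formula for the KM weights \citep[cf.][]{kumar2026}.

Adding one observation raises some of these ranks by one. This multiplies the product by a number between $\prod_{k>Y}(1-k^{-2})=Y/(Y+1)$ and $1$. It may also add one factor, which is at most $1+1/Y$. Hence $|\omega_{s+1}-\omega_s|\le\omega_s/Y$. Finally, the sum in \eqref{eq:weights} is at most $Y(B_s/Y)^2+B_s$. All the stated bounds now follow from $Y+B_s\le s$.
\end{proof}

\subsection{Probabilistic Preliminaries}

\paragraph{A good event.} For a family $\Gamma=(\Gamma_i)_{i\le t}$ of $(\cG_u)$-predictable processes bounded by $2t$, write
\[
\cV(z)=\int_0^z\sum_i\Gamma_i(u)^2\one\{U_i\ge u\}\,du,\qquad \Gamma^*(z)=\sup_{u\le z}\max_i|\Gamma_i(u)|.
\]
Given any fixed collection of at most $t^4$ such families, let $\cE$ be the event on which both of the following hold.
\begin{itemize}
\item[(E1)] For every block $I\subseteq\{1,\ldots,t\}$ of consecutive periods and every interval $J\subseteq[0,1]$,
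\[
\big|\#\{i\in I:U_i\in J\}-|I||J|\big|\le L\big(\sqrt{|I||J|}+1\big).
\]
\item[(E2)] For every family in the collection and every $z\le\bar u$,
\[
\Big|\sum_i\int_0^z\Gamma_i\,d\mu_i\Big|\le L\big(\sqrt{\cV(z)}+\Gamma^*(z)+1/t\big).
\]
\end{itemize}
For $K$ large, $\Prob(\cE)\ge1-t^{-10}$. Indeed, (E1) follows from Bernstein's inequality and a union bound, after rounding the endpoints of $J$ to multiples of $1/t$. For (E2) we use the martingale Bernstein inequality \citep[Lemma~2.1]{vandegeer1995}: a square-integrable martingale $X$ with $X_0=0$ and jumps bounded by $h$ satisfies
\[
\Prob\big(X_z\ge x\text{ and }\langle X\rangle_z\le v\text{ for some }z\big)\le\exp\big(-x^2/(2(v+hx))\big).
\]
Apply it with both signs to the truncated integrands $\Gamma_i\one\{|\Gamma_i|\le h\}$, for dyadic bounds $h\in[1/t,4t]$ on $\Gamma^*$ and dyadic bounds in $[t^{-2},8t^3]$ on $\cV$. A union bound over these $O(\log^2t)$ pairs and over the collection gives (E2).

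Our collection consists of the families to which (E2) is applied below. In the proof of Proposition~\ref{prop:contested} it depends on the level $z$, which is fixed in advance. We record two consequences. First, by Lemma~\ref{lem:martingale}, for $s\le t$ and $z\le\bar u$ with $Y_s(z)>0$,
\begin{equation}\label{eq:noise}
|W_s(z)-R_s(z)|\le L\Big(\int_0^z\frac{sB_s(u)}{Y_s(u)}\,du\Big)^{1/2}+\frac{2Ls}{Y_s(z)}.
\end{equation}
Second, for $s\le t$, $y\in[1,t]$ and $J=(v,v']\subseteq[0,\bar u]$ with $y|J|\le1$,
\begin{equation}\label{eq:fewpoints}
\#\{i\le s:U_i\in J\text{ is observed and }Y_s(U_i)\le y\}\le L^2.
\end{equation}
To see this, round $v$ down to a multiple $\tilde v$ of $1/t$, and take $\Gamma_i(u)=(1-u)\one\{u>\tilde v,\,A_i\ge u,\,Y_s(u)\le\lfloor y\rfloor\}$ for $i\le s$. The integral up to $v'$ jumps by $-1$ at each point being counted. Its continuous part is at most $2/(1-\bar u)$, and $\cV(v')\le2$. So (E2) gives \eqref{eq:fewpoints}.

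\paragraph{Ballot estimates.} We need the following standard bounds uniformly in the drift.

\begin{lemma}\label{lem:ballot}
Let $z\in[q/2,\bar u]$, $n\ge3$, $w,r\ge1$ and $\varepsilon=n^{-1/2}+|z-q|$. Then
\[
\Prob\Big(\max_{s\le n}R_s(z)\le w\Big)\le Cw\varepsilon,\qquad
\Prob\Big(\max_{s\le n}R_s(z)\le w,\ |R_n(z)|\le r\Big)\le C(w+r)^2\varepsilon^2\frac r{\sqrt n}.
\]
\end{lemma}

\begin{proof}
The steps are bounded by $1$, have mean of absolute value $\delta=|z-q|$, and have variance at least a constant $v>0$ depending on $q$. Let $M=\min\{\sqrt n,v/(16\delta)\}$. The first bound is trivial if $M<w$, so assume $M\ge w$. Let $\theta$ be the exit time from $[-M,w]$ and $\alpha$ the probability of exiting below. Optional stopping gives
\[
\tfrac v2\E[\theta]\le\E[R_\theta^2]\le4M^2\alpha+4w^2,\qquad -\delta\E[\theta]\le\E[R_\theta]\le2w-M\alpha.
\]
Hence $M\alpha\le2w+(M\alpha+w)/2$, so $\alpha\le5w/M$ and $\E[\theta]\le CMw$. The probability in question is at most $\alpha+\E[\theta]/n\le Cw/M\le Cw\varepsilon$. The same proof applies to $-R$.

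For the second bound, split the steps into three nearly equal parts. The walk formed by the first part stays at most $w$. The reversed walk $R_{n-k}-R_n$ formed by the last part stays at most $w+r$. Given these two parts, the sum of the middle part must fall in an interval of length $2r$, which has probability at most $Cr/\sqrt n$. The three parts are independent, so the bounds multiply.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:coverage}}

We work on $\cE$, and the argument is deterministic. The first lemma shows that heavily weighted demands cannot hold the order inside a short interval for long.

\begin{lemma}\label{lem:step}
Let $I=\{s_0+1,\ldots,s_1\}$ with $1\le s_0<s_1\le t$, let $J=(v,v']\subseteq[0,\bar u]$, and let $y\ge1$ satisfy $y|J|\le1/L$ and $|I|\ge L^3y$. Suppose that for every $s\in[s_0,s_1)$ we have $W_s(v)>0$, and $W_s(u)>0$ for all $u\in J$ with $Y_s(u)>y$. Then $Y_{s_1}(v')\ge|I|/L$.
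\end{lemma}

\begin{proof}
Call $i\in I$ \emph{high} if $U_i>\bar u$. By (E1) there are at least $(1-\bar u)|I|/2$ high periods. Call a high period \emph{blocked} if $Q_i\le v'$. In that case $Q_i$ is a previously observed point. By assumption it lies in $J$ and satisfies $Y_{i-1}(Q_i)\le y$. Since $A_i\ge Q_i$, period $i$ raises the number at risk at this point by one. So each point blocks at most $y$ periods.

By \eqref{eq:fewpoints}, at most $L^2$ blocking points were observed by time $s_0$. By (E1), at most $2|I||J|+L^2$ points fall in $J$ during $I$. The number of blocked periods is thus at most $y(2L^2+2|I||J|)\le4|I|/L$. Every other high period raises the number at risk at $v'$ by one, and $(1-\bar u)|I|/2-4|I|/L\ge|I|/L$.
\end{proof}

The second lemma applies this step to a sequence of intervals leading up to a given level.

\begin{lemma}\label{lem:sweep}
Let $s\le t$, $u\le\bar u$ and $w=R_s(u)$. If $w\ge L^{12}s^{1/3}$ and $w^2\ge L^{11}\int_0^uB_s(v)\,dv$, then $W_s(u)>0$ and $Y_s(u)\ge\min\{s,w^2\}/L^8$.
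\end{lemma}

\begin{proof}
The case $u=0$ is trivial. For $v\in[0,u]$ let $w(v)=w+s(u-v)\le2s$. By (E1),
\begin{equation}\label{eq:margin}
w(v)/2\le R_s(v)\le2w(v),\qquad s(q-v)\le2w(v)+2L\sqrt s.
\end{equation}
Define $v_0=0$, $w_j=w(v_j)$ and $v_{j+1}=\min\{u,v_j+w_j/(sL^3)\}$. Until $u$ is reached, each step multiplies $w_j$ by $1-L^{-3}$. So the first $k$ with $v_k=u$ satisfies $k\le L^4$. Define times $s_0<\cdots<s_k=s$ and thresholds $y_j$ by
\[
s_{j+1}-s_j=\big\lceil\min\{s,w_j^2\}/L^7\big\rceil,\qquad y_j=L^2s/w_j\ge1.
\]
Since $w_j\ge L^{12}s^{1/3}$, we have $\min\{s,w_j^2\}\ge L^{10}y_j$. Also $s-s_j\le2\min\{s,w_j^2\}/L^3$, so $s_0\ge s/2$. We prove by induction on $j<k$ that
\begin{equation}\label{eq:induction}
Y_{s_{j+1}}(v_{j+1})\ge\min\{s,w_j^2\}/L^8.
\end{equation}

Fix $j\le k$ and assume \eqref{eq:induction} for all smaller indices. We claim that $W_{s'}(v)>0$ whenever $s'\in[s_j,s]$, $v\in[v_j,v_{j+1}]$ and $Y_{s'}(v)>y_j$. With $n=s-s'$, (E1) and \eqref{eq:margin} give
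\[
R_s(v)-R_{s'}(v)\le n(q-v)+2L\sqrt n\le\frac{2nw_j}s+4L\sqrt n\le\frac{4w_j}{L^3}+\frac{6w_j}{\sqrt L}.
\]
As $R_s(v)\ge w_j/3$, we get $R_{s'}(v)\ge w_j/4$. By the induction hypothesis, $Y_{s'}(\cdot)\ge\min\{s,w(\cdot)^2\}/L^8$ on $(0,v_j]$. Using $B_s\le s$ and $\int_0^{v_j}w(\cdot)^{-2}\le1/(sw_j)$,
\[
\int_0^v\frac{s'B_{s'}}{Y_{s'}}\le L^8\int_0^uB_s+\frac{L^8s}{w_j}+\frac{s^2(v-v_j)}{y_j}\le\frac{w_j^2}{L^3}+\frac{w_j^2}{L^{28}}+\frac{w_j^2}{L^5}.
\]
So \eqref{eq:noise} gives $|W_{s'}(v)-R_{s'}(v)|\le2w_j/\sqrt L+2w_j/L<w_j/4$, which proves the claim.

The claim applies at $v=v_j$, because $Y_{s'}(v_j)\ge\min\{s,w_j^2\}/L^8>y_j$. This holds by the induction hypothesis if $j\ge1$, and because $Y_{s'}(0)=s'$ if $j=0$. For $j<k$, Lemma~\ref{lem:step} now applies to the periods $(s_j,s_{j+1}]$, the interval $(v_j,v_{j+1}]$ and the threshold $y_j$, and it gives \eqref{eq:induction}. For $j=k$ the claim gives $W_s(u)>0$. The bound on $Y_s(u)$ is \eqref{eq:induction} for $j=k-1$.
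\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:coverage}}]
If $u\le q-2L^{12}/\sqrt s$, then $R_s(u)\ge L^{12}\sqrt s$ by (E1). Since $B_s\le s$, Lemma~\ref{lem:sweep} gives \eqref{eq:below}. In particular $A_{s+1}>u$ whenever $u<q$ and $4L^{24}/(q-u)^2\le s\le t$. This gives the bound on $B_t(u)$.

Now suppose $R_s(u)\ge L^{12}s^{1/3}$. By (E1), $u\le q+2L/\sqrt s$. Therefore
\[
\int_0^uB_s\le\int_0^\infty\min\{s,4L^{24}/g^2\}\,dg+2L\sqrt s\le L^{13}\sqrt s\le R_s(u)^2/L^{11}.
\]
A second application of Lemma~\ref{lem:sweep} gives \eqref{eq:coverage}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:contested}}

Fix $t$ and a level $z$ that is contested at time $t$. We write $R_s$ and $W_s$ for $R_s(z)$ and $W_s(z)$. The notation $X\lesssim X'$ means $X\le L^pX'$ for an absolute constant $p$. Let $m_0$ be the power of two in $[t^{2/3},2t^{2/3})$. Steps 1 to 6 show that
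\begin{equation}\label{eq:onetime}
\big|\Prob(W_t>0)-\Prob(R_t>0)\big|\lesssim t^{-1/2}+\Prob\big(W_t>0,\ Y_t(z)<2m_0\big),
\end{equation}
and Step 7 sums this over $t$.

\medskip
\noindent\emph{Step 1: Consequences of Proposition~\ref{prop:coverage}.}
For $u\le z$ write $g=z-u$. Let $g_j=2^{j+1}L^{15}/\sqrt t$, and partition $(0,z]$ into the bands
\[
J_0=(z-g_0,z],\qquad J_j=(z-g_j,z-g_{j-1}]\cap(0,z]\quad(j\ge1).
\]
We keep only the nonempty bands. There are at most $L$ of them, and each has $g_j\le2$. Let $s\in[t/2,t]$. On $\cE$ the following hold:
\begin{align}
&u\in J_j,\ j\ge1&&\Longrightarrow\quad A_{s+1}>u,\quad Y_s(u)\gtrsim t,\quad B_t(u)\lesssim g_j^{-2};\label{eq:far}\\
&u\in J_0,\ tg\ge8(|R_s|+L^{12}t^{1/3})&&\Longrightarrow\quad Y_s(u)\gtrsim t^2g^2;\label{eq:near}\\
&k\ge m_0,\ Y_s(z)<2k&&\Longrightarrow\quad\max_{s'\le s}R_{s'}\lesssim\sqrt k.\label{eq:low}
\end{align}
For \eqref{eq:far}, note that $q-u\ge g/2\ge L^{15}/\sqrt t$, and use \eqref{eq:below} and the bound on $B_t$. For \eqref{eq:near}, (E1) gives $R_s(u)\ge R_s+sg/2-L^2\ge tg/8$. We then use \eqref{eq:coverage} and $t^2g^2\lesssim t$. For \eqref{eq:low}, either $R_{s'}\le L^{12}t^{1/3}\lesssim\sqrt k$, or \eqref{eq:coverage} gives $\min\{s',R_{s'}^2\}\lesssim k$. The second case suffices because $R_{s'}^2\lesssim s'$, by (E1) and $|z-q|\lesssim t^{-1/2}$.

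Combining \eqref{eq:low} with Lemma~\ref{lem:ballot}, for $k\ge m_0$ and $1\le\bar r\lesssim\sqrt k$,
\begin{equation}\label{eq:smallball}
\Prob\big(Y_s(z)<2k\big)\lesssim\sqrt{k/t},\qquad
\Prob\big(Y_s(z)<2k,\ |R_s|\le\bar r\big)\lesssim k\bar r\,t^{-3/2}.
\end{equation}

\medskip
\noindent\emph{Step 2: Lagged errors.}
Let $\ell^*$ be the power of two in $(t/8,t/4]$. For each lag $\ell\in\{0,1,2,4,\ldots,\ell^*\}$ define
\[
m_\ell=\max\{\ell,m_0\},\qquad
\chi_\ell(u)=\one\{Y_{t-m_\ell}(u)\ge m_\ell\},\qquad
\eta_\ell=(1-z)\sum_{i\le t-\ell}\int_0^z\chi_\ell H_{t-\ell,i}\,d\mu_i.
\]
Set $\chi_{2\ell^*}=0$ and $\eta_{2\ell^*}=0$. Thus $\eta_\ell$ is the error at time $t-\ell$, restricted to levels with enough data. It is $\cF_{t-\ell}$-measurable. The cutoffs $\chi_\ell$ are $(\cG_u)$-predictable and nonincreasing in $\ell$.

Let $\Theta$ be the sum of two uniform variables on $(0,1)$, or minus such a sum, where the two variables are independent of each other and of everything else. Fix $\ell$ and let $\lambda=\max\{1,2\ell\}$ be the next lag. In Steps 3 to 5 we prove
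\begin{equation}\label{eq:swap}
\big|\Prob(R_t+\eta_\ell+\Theta>0)-\Prob(R_t+\eta_\lambda+\Theta>0)\big|\lesssim t^{-1/2}.
\end{equation}
Write $\tau=t-\lambda$ and $\tau'=t-\ell$. Define the $\cF_\tau$-measurable variables
\[
r=|R_\tau|,\qquad y=\max\{m_\ell,Y_\tau(z)\},\qquad\nu=t^{1/2}y^{-1/4}.
\]
Since $t^{2/3}\le m_\ell\le y\le t$,
\begin{equation}\label{eq:scales}
\lambda\le2y,\qquad \max\{t^{1/4},t/y\}\le\nu\le t^{1/3}\le\sqrt y.
\end{equation}
For $u\le z$, we have $Y_{\tau'}(u)\ge y$ where $\chi_\ell(u)=1$, and $Y_\tau(u)\ge y$ where $\chi_\lambda(u)=1$. Apply (E2) to $\eta_\ell$ and to $\eta_\lambda$. By \eqref{eq:weights} the integrands are at most $t/y\le\nu$. By \eqref{eq:weights}, \eqref{eq:far} and \eqref{eq:near} with $s=\tau$,
\[
\cV(z)\lesssim\sum_{j\ge1}g_j^{-1}+\frac{t(r+t^{1/3})}y+\int_0^\infty\frac{t^2\,dg}{y+t^2g^2}\lesssim\nu^2+\frac{tr}y.
\]
Hence, on $\cE$,
\begin{equation}\label{eq:etasize}
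|\eta_\ell|+|\eta_\lambda|\lesssim\nu+\sqrt{tr/y}.
\end{equation}

\medskip
\noindent\emph{Step 3: Smoothing and cancellation.}
Let $G(w)=\Prob(w+R_t-R_{\tau'}+\Theta>0)$. Up to a shift and a reflection, $G'$ is the piecewise linear interpolation of the $\mathrm{Bin}(\ell,1-z)$ probabilities. The characteristic function of this law has modulus at most $e^{-\ell\theta^2/C}$ for $|\theta|\le\pi$. Fourier inversion therefore shows that $G'\le C/\sqrt\lambda$ and that $G'$ is $(C/\lambda)$-Lipschitz. By Hoeffding's inequality and $\ell|z-q|\lesssim\sqrt\lambda$, we have $G'(w)\le t^{-10}$ unless $|w|\lesssim\sqrt\lambda$.

Let $\Delta=\eta_\ell-\eta_\lambda$. Conditioning on $\cF_{\tau'}$, the difference in \eqref{eq:swap} equals
\[
\E\big[G(R_{\tau'}+\eta_\ell)-G(R_{\tau'}+\eta_\lambda)\big]=\E[\Delta\bar G],\qquad
\bar G=\int_0^1G'(R_{\tau'}+\eta_\lambda+\theta\Delta)\,d\theta.
\]
Write $\Delta=\sum_j\Delta_j$, where $\Delta_j=(1-z)\sum_{i\le\tau'}\int_{J_j}\Gamma_i\,d\mu_i$ and
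\[
\Gamma_i=\chi_\ell H_{\tau',i}-\chi_\lambda H_{\tau,i}\quad(i\le\tau),\qquad
\Gamma_i=\chi_\ell H_{\tau',i}\quad(\tau<i\le\tau').
\]
Let $u_j$ be the left endpoint of $J_j$, and put $Z_j=R_{\tau'}(u_j)-\tau'(z-u_j)$. This variable is $\cG_{u_j}$-measurable, while $\E[\Delta_j\mid\cG_{u_j}]=0$. This gives the cancellation
\begin{equation}\label{eq:cancel}
\E[\Delta\bar G]=\sum_j\E\big[\Delta_j\,(\bar G-G'(Z_j))\big].
\end{equation}

We bound the second factor on $\cE$. Put $h_j=\nu+\sqrt{tg_j}$. By (E1), $|Z_j-R_{\tau'}|\lesssim\sqrt{tg_j}$ and $|R_{\tau'}-R_\tau|\lesssim\sqrt\lambda$. By \eqref{eq:etasize}, every argument of $G'$ in $\bar G-G'(Z_j)$ is at distance $\lesssim h_j+\sqrt{tr/y}$ from $R_{\tau'}$. If $G'$ exceeds $t^{-10}$ at one of them, then $r\lesssim\sqrt\lambda+h_j+\sqrt{r\nu}$, and so $r\lesssim\sqrt\lambda+h_j$.

Let $\Omega_j\in\cF_\tau$ be the event that this last inequality holds, with the exponent just obtained. On $\Omega_j$, \eqref{eq:scales} gives $tr/y\lesssim\nu^2+\nu h_j\lesssim h_j^2$. So the arguments of $G'$ are at distance $\lesssim h_j$ from each other, and the corresponding values differ by $\lesssim\min\{\lambda^{-1/2},h_j/\lambda\}$. Thus, on $\cE$,
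\begin{equation}\label{eq:factor}
|\bar G-G'(Z_j)|\lesssim t^{-10}+\one_{\Omega_j}\frac{h_j}{\sqrt\lambda\,(\sqrt\lambda+h_j)}.
\end{equation}

\medskip
\noindent\emph{Step 4: Size of the increments.}
We claim that, on $\Omega_j$,
\begin{equation}\label{eq:increment}
\E\big[|\Delta_j|\one_{\cE}\mid\cF_\tau\big]\lesssim d_j,\qquad
d_0=\sqrt{t\lambda}\,y^{-3/4},\qquad d_j=\sqrt{\frac\lambda{tg_j}}\quad(j\ge1).
\end{equation}
The integrands vanish where $\chi_\ell=0$, so consider $u$ with $\chi_\ell(u)=1$. Write $Y=Y_{\tau'}(u)$ and $B=B_t(u)$. We have $h_0\lesssim\nu$, so $r\lesssim\sqrt y$ on $\Omega_0$. Then \eqref{eq:near} and $Y\ge y$ give
\begin{equation}\label{eq:nearY}
Y\gtrsim y+t^2g^2\qquad\text{for }u\in J_0,\text{ on }\cE\cap\Omega_0.
\end{equation}

Consider first the periods $i\le\tau$. We show that
\begin{equation}\label{eq:old}
|\Gamma_i|\le\frac{4t\lambda}{Y^2},\qquad\sum_{i\le\tau}\Gamma_i^2\one\{U_i\ge u\}\le\frac{4t\lambda B}{Y^2}.
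\end{equation}
If $\chi_\lambda(u)=1$, then $Y_\tau(u)\ge\lambda$, so $Y_\tau(u)\ge Y/2$. Here $\Gamma_i=(\omega_{\tau'}-\omega_\tau)\one\{A_i\ge u\}$, and the sum has $Y_\tau(u)$ terms that can be nonzero. By \eqref{eq:weights}, $|\omega_{\tau'}-\omega_\tau|$ is at most $t\lambda/Y_\tau^2$ and at most $B/Y_\tau$, which gives \eqref{eq:old}. If $\chi_\lambda(u)=0$, then either $\lambda=2\ell^*>t/4$, or $m_\lambda=\lambda$ and $Y_\tau(u)<\lambda$. In both cases $Y\le4\lambda$. Since now $\Gamma_i=H_{\tau',i}$, \eqref{eq:old} again follows from \eqref{eq:weights}.

Apply (E2) to the part of $\Delta_j$ that comes from these periods. For $j\ge1$, \eqref{eq:far} gives $\cV\lesssim\lambda/(tg_j)=d_j^2$ and $\Gamma^*\lesssim\lambda/t\lesssim d_j$. For $j=0$, \eqref{eq:nearY} and $t\lambda\le2y^{5/2}$ give
\[
\cV\lesssim\int_0^\infty\frac{t^2\lambda\,dg}{(y+t^2g^2)^2}\lesssim d_0^2,\qquad\Gamma^*\lesssim\frac{t\lambda}{y^2}\lesssim d_0.
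\]
Also $1/t\lesssim d_j$ for all $j$. So this part is $\lesssim d_j$ in absolute value on $\cE\cap\Omega_j$.

Consider next the at most $\lambda$ periods $\tau<i\le\tau'$. On $\cE\cap\Omega_0$ we have $|\Gamma_i|\le t/Y\lesssim t/(y+t^2g^2)$ on $J_0$. On $\cE$ and for $j\ge1$, \eqref{eq:far} gives $A_i>u$ on $J_j$, so $|\Gamma_i|\le B/Y\lesssim1/(tg_j^2)$ there. These envelopes are $\cF_\tau$-measurable. Replace $\Gamma_i$ by zero wherever it exceeds its envelope. The integrals are defined pathwise, so this changes nothing on $\cE\cap\Omega_j$.

The $\mu_i$ with $i>\tau$ are orthogonal martingales for the filtration $(\cF_\tau\vee\cG_u)_u$. So the conditional second moment of the truncated integral, given $\cF_\tau$, is at most $C\lambda$ times the integral of the squared envelope. This is $\lesssim d_0^2$ for $j=0$, and $\lesssim d_j^2/(tg_j^2)\le d_j^2$ for $j\ge1$. The Cauchy--Schwarz inequality completes the proof of \eqref{eq:increment}.

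\medskip
\noindent\emph{Step 5: Proof of \eqref{eq:swap}.}
We always have $|\Delta_j|\le Ct^2$, so the complement of $\cE$ and the term $t^{-10}$ in \eqref{eq:factor} are negligible. By \eqref{eq:factor} and \eqref{eq:increment}, the $j$th term of \eqref{eq:cancel} is in absolute value
\[
\lesssim t^{-1}+\E\left[\one_{\Omega_j}\frac{d_jh_j}{\sqrt\lambda\,(\sqrt\lambda+h_j)}\right].
\]
We split this expectation into two parts.

Suppose first that $j\ge1$ and $\nu<\sqrt{tg_j}$. Then $h_j$ is within a factor two of $\sqrt{tg_j}$, so $d_jh_j\le2\sqrt\lambda$. The event $\Omega_j$ requires $r\lesssim\sqrt\lambda+\sqrt{tg_j}$, which has probability $\lesssim(\sqrt\lambda+\sqrt{tg_j})/\sqrt t$. This part is therefore $\lesssim t^{-1/2}$.

Otherwise $\nu\le h_j\lesssim\nu$. Moreover $d_j\le d_0$, because $d_j\le\sqrt\lambda\,t^{-1/4}\le d_0$ for $j\ge1$. Split further according to $y\in[k,2k)$, where $k\ge m_\ell$ is a power of two, and put $\nu_k=t^{1/2}k^{-1/4}$. On each such event, $\Omega_j$ requires $Y_\tau(z)<2k$ and $r\lesssim\sqrt\lambda+\nu_k\lesssim\sqrt k$. By \eqref{eq:smallball}, its contribution is
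\[
\lesssim\frac{k(\sqrt\lambda+\nu_k)}{t^{3/2}}\cdot\frac{\sqrt{t\lambda}\,k^{-3/4}\,\nu_k}{\sqrt\lambda\,(\sqrt\lambda+\nu_k)}=t^{-1/2}.
\]
There are at most $L$ values of $k$ and at most $L$ values of $j$. This proves \eqref{eq:swap}.

\medskip
\noindent\emph{Step 6: Proof of \eqref{eq:onetime}.}
Summing \eqref{eq:swap} over the at most $L$ lags gives
\[
\big|\Prob(R_t+\eta_0+\Theta>0)-\Prob(R_t+\Theta>0)\big|\lesssim t^{-1/2}.
\]
The two choices of sign for $\Theta$ bound $\Prob(R_t+\eta_0>0)$ from above and below, and $\Prob(|R_t|\le2)\le Ct^{-1/2}$. Hence
\[
\big|\Prob(R_t+\eta_0>0)-\Prob(R_t>0)\big|\lesssim t^{-1/2}.
\]

If $\chi_0(z)=1$, then $\chi_0=1$ on $[0,z]$, and $R_t+\eta_0=W_t$ by \eqref{eq:representation}. If $\chi_0(z)=0$, then $Y_t(z)<2m_0$. It remains to show that
\[
\Prob\big(R_t+\eta_0>0,\ Y_t(z)<2m_0\big)\lesssim t^{-1/2}.
\]
Intersect this event with $\cE$, and use the notation of Step 2 with $\ell=0$, so that $r=|R_{t-1}|$. If $R_{t-1}\ge0$, then $r\lesssim t^{1/3}$ by \eqref{eq:low}. If $R_{t-1}<0$, then $r\le1+|\eta_0|\lesssim t^{1/3}+\sqrt{rt^{1/3}}$ by \eqref{eq:etasize}, and again $r\lesssim t^{1/3}$. By \eqref{eq:smallball} with $k=m_0$, the probability is $\lesssim t^{2/3}t^{1/3}t^{-3/2}=t^{-1/2}$.

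\medskip
\noindent\emph{Step 7: Summation over time.}
The level $z$ is contested at every $t\in[n,n']$, and for these $t$ we have $2m_0\le\bar y$, where $\bar y=7n^{2/3}$. If $W_t>0$, then $A_{t+1}>z$. In that case period $t+1$ raises the number at risk at $z$ with conditional probability $1-z$. At most $\bar y+1$ such increases can start from a value below $\bar y$, and none can occur after time $n$ unless $Y_n(z)<\bar y$. Using the first bound in \eqref{eq:smallball} at time $n$,
\[
\sum_{t=n}^{n'}\Prob\big(W_t>0,\ Y_t(z)<\bar y\big)\le\frac{\bar y+1}{1-z}\,\Prob\big(Y_n(z)<\bar y\big)\lesssim n^{2/3}n^{-1/6}=\sqrt n.
\]
Summing \eqref{eq:onetime} over $t\in[n,n']$ proves the proposition.\qed

\subsection{Proof of Proposition~\ref{prop:settled}}

Let $\delta=|z-q|$, and consider $t\ge t_0$ with $\delta>L^{15}/\sqrt t$. If $z<q$, then $\Prob(W_t(z)\le0)\le t^{-10}$ by \eqref{eq:below}, and the claim follows. If $z>\bar u$, then $W_t(z)\le W_t(\bar u)$ and $\bar u$ is never contested. So it suffices to treat $q<z\le\bar u$.

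Work on $\cE$, and let $u_0=q-2L^{12}/\sqrt t$. Take $v\in[u_0,z]$ with $Y_t(v)>0$. By \eqref{eq:below},
\[
\int_0^v\frac{tB_t}{Y_t}\le L^8t+\frac{t^2(v-u_0)}{Y_t(v)}.
\]
By (E1), $R_t(v)\le t(q-v)+2L\sqrt t$. Combining these with \eqref{eq:noise} and the inequality $L\sqrt{a/b}\le a/2+L^2/(2b)$ gives
\begin{equation}\label{eq:above}
W_t(v)\le3L^{12}\sqrt t-\frac{t(v-u_0)}2+\frac{L^2t}{Y_t(v)}.
\end{equation}

We claim that, if $W_t(z)>0$, then no point of $(q+\delta/2,z]$ has been observed by time $t$. Suppose that $v$ is such a point. Then $W_t(v)>0$, so \eqref{eq:above} gives
\[
Y_t(v)\le8L^2/\delta<8\sqrt t/L^{13}.
\]
Let $v^*$ be the largest level with $Y_t(v^*)\ge\sqrt t$. It exists by left-continuity and lies in $[u_0,v)$. By \eqref{eq:above}, $W_t(v^-)\le W_t(v^*)\le4L^{12}\sqrt t$. But at $v$ the function $W_t$ drops by
\[
\frac{\hat N_t(v^-)}{Y_t(v)}\ge\frac{(1-q)L^{13}\sqrt t}8>4L^{12}\sqrt t.
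\]
This contradicts $W_t(v)>0$ and proves the claim.

Let $E_t$ be the event that $W_t(z)>0$ and no point of $(q+\delta/2,z]$ has been observed by time $t$. On $E_t$ we have $A_{t+1}>z$, so period $t+1$ produces the first such observation with conditional probability $\delta/2$. A first observation occurs at most once, so $\sum_t\Prob(E_t)\le2/\delta$. By the claim, $\Prob(W_t(z)>0)\le\Prob(E_t)+t^{-10}$ at every uncontested time. Summing over $t$ completes the proof.\qed

\end{document}
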